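# SHAPLEY VALUES AND THE SAMPLE COMPLEXITY OF EFFICIENT SUPPORT RECOVERY IN GENERAL SPARSE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An outcome depends in an arbitrary way on $K$ out of $N$ covariates, and we wish to identify them. The known bounds for this general model are mutual information formulas that rely on exhaustive search. We ask what replaces them when the samples may be designed but decoding must take polynomial time.

For conditionally i.i.d. covariates and a fixed finite outcome alphabet, let $\Phi_1\ge N^{-O(1)}$ be the smallest Shapley share of the mutual information held by a salient covariate. We give an efficient non-adaptive scheme that recovers the support from $\log N/\Phi_1$ samples, up to logarithmic factors. It needs to know $\Phi_1$ but not the observation model. Conversely, assume that one-way functions exist. Then every model with transition probabilities bounded below has a counterpart, with comparable conditional mutual informations, in which no non-adaptive design and efficient decoder can do better by more than logarithmic factors. For $K=N^\alpha$, there are binary models in which $O(K\log N)$ samples determine the support, while efficient decoding needs $K^{2-\epsilon}$ samples under every non-adaptive design.

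We extend both bounds to $r$ rounds of sampling, for $\alpha\le1/3$ and schemes that preserve the covariate law. Under the same assumption, the worst-case price of efficiency is then $K^{\Theta(1/\sqrt r)}$, up to logarithmic factors.

***Index Terms*—** Sparse signal processing, support recovery, Shapley value, computational sample complexity, 1-bit compressive sensing

## 1. INTRODUCTION

Group testing, sparse regression and quantized compressive sensing (CS) share one structural property. Among the covariates $X=(X_1,\dots,X_N)$ there is a set $S$ of size $K$ such that

$$P(Y|X)=P(Y|X_S).\tag{1}$$

Aksoylar, Atia and Saligrama [1] proposed to study support recovery from (1) alone, allowing latent coefficients and exchangeable covariates. Their bound for i.i.d. covariates has the order

$$\max_{\emptyset\ne A\subseteq S}\frac{|A|\log N}{I(X_A;Y|X_{S\setminus A})}.\tag{2}$$

The framework was developed further in [2–5]. Its decoders search over all $\binom NK$ supports. Efficient schemes that meet or approach the information bounds are known for particular structures, including monotone tests [6], threshold tests [7], counts [8] and some generalized linear models [9]. There is also evidence of computational gaps for i.i.d. samples [10], but such gaps can depend on the covariate distribution [11]. This leaves open what efficient recovery costs in the general model when the experimenter chooses the design.

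We answer this question up to logarithmic factors, in the worst case over models with given conditional mutual informations. Formula (2) corresponds to dividing the information in a sample as evenly as possible among the salient covariates. An efficient non-adaptive scheme can always secure a different division, the Shapley value (Theorem 3.1). If one-way functions exist, it cannot in general secure more (Theorem 3.2). The two divisions agree in symmetric models and can differ by a factor of order $K$ otherwise.

With $r$ rounds that preserve the covariate law, an iterated Shapley value takes over. For $K=N^\alpha$ and $\alpha\le 1/3$, it follows that $\Theta((\log K/\log\log K)^2)$ such rounds are sufficient, and under the same assumption necessary, to come within polylogarithmic factors of (2) (Theorems 3.3 and 3.4).

Several ingredients have precedents.

- Shapley values of variance and of mutual information are established measures of variable importance [12, 13].
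- Resampling a block of coordinates is the basic step of junta testing [14]. Iyer, Tal and Whitmeyer [15] related random restrictions of Boolean functions to "normalized influences", which are Shapley values of variance. Our scheme builds on that idea.
- Non-adaptive lower bounds for junta testing appear in [16, 17]. Our entropy inequality plays the part of the edge-isoperimetric inequality in [16].
- One-way functions were used to separate computational from statistical sample complexity in [18, 19].

To our knowledge, the matching bounds, their $r$-round form and the exponent $1/\sqrt r$ are new.

Section 2 sets up the problem, Section 3 states the general bounds, Section 4 applies them to CS, and Section 5 concludes. Proofs are in the appendices.

## 2. PROBLEM SETUP

Logarithms are natural and $[K]=\{1,\dots,K\}$, with $K\ge2$. The letters $c,C$ denote positive constants that depend only on parameters declared fixed.

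**Covariates and outcomes.** A row consists of a common factor $\Theta$ and covariates $X_1,\dots,X_N$ that are i.i.d. with law $Q_\Theta$ given $\Theta$. The covariate alphabet is arbitrary. This includes i.i.d. covariates and the equicorrelated Gaussian covariates of [1] with nonnegative correlation.

A uniformly random injection $\pi:[K]\to[N]$ assigns each *role* $j$ to a *position* $\pi(j)$, and $S=\pi([K])$. Outcomes lie in a fixed finite alphabet and are drawn independently from
$$W_\beta(\,\cdot\,|X_{\pi(1)},\dots,X_{\pi(K)}).$$
The latent parameter $\beta$ is independent of $\pi$ and stays fixed across samples. No symmetry is assumed. In the language of [1], the role of a covariate is part of its latent coefficient.

**Schemes.** An $r$-round scheme chooses a group of rows, observes their outcomes, and repeats this $r$ times. It uses $T$ rows in total and outputs $\hat S$. The case $r=1$ is non-adaptive. A scheme is *admissible* if every row has the prescribed law conditionally on the earlier rounds. Rows within a round may be dependent.

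**Information quantities.** These are evaluated at a fixed value of $\beta$, and inside them we write $X_j$ for $X_{\pi(j)}$.

**Table 1.** Notation

| Symbol | Definition |
|---|---|
| $I(j\mid B)$, the *profile* | $I(X_j;Y\mid X_B,\Theta)$ for $j\notin B$ |
| $F(A)$ | $I(X_A;Y\mid X_{[K]\setminus A},\Theta)$ |
| $I^*$ | $\min_{A\neq\emptyset}F(A)/\lvert A\rvert$ |
| $T^*$, the bound (2) | $\log N/I^*$ |

The chain rule gives $F(D\cup j)-F(D)=I(j\,|\,[K]\setminus(D\cup j))$. Since the covariates are conditionally independent, $I(j|B)$ increases with $B$. Hence $F$ is monotone and submodular.

As in [2, 4], an admissible scheme with error probability $P(E)$ satisfies
$$TF(A)\ge(1-P(E))\,|A|\log(N/K)-\log 2.\tag{3}$$
Indeed, reveal the positions of the roles outside $A$, and compare the experiment with one that draws each outcome from $P(\cdot|X_{[K]\setminus A},\Theta)$. The divergence is $TF(A)$, and Fano's inequality applies. Thus $\Omega(T^*)$ samples are necessary when $K\le N^\alpha$ with $\alpha<1$ fixed.

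For $j\in A$, let $D$ contain each element of $A\setminus j$ independently with probability $p$. Define
$$J_{j,A}(p)=\mathbb E[F(D\cup j)-F(D)],\qquad \phi_j(A)=\int_0^1J_{j,A}(p)\,dp.\tag{4}$$
This is the Shapley value of $F$ restricted to $A$, in the integral form of [20]. It equals the mean increment of $F$ due to $j$ when the elements of $A$ are added in random order. In particular $\sum_{j\in A}\phi_j(A)=F(A)$. By submodularity, $J_{j,A}$ is nonincreasing. Finally, define
$$\Phi_r=\min_{[K]=A_0\supseteq A_1\supseteq\dots\supseteq A_r\neq\emptyset}\ \max_{1\le s\le r}\ \max_{j\in A_s}\ \phi_j(A_{s-1}).\tag{5}$$
Note that $\Phi_1=\min_j\phi_j([K])$ and that $\Phi_r$ is nondecreasing in $r$.

**Computation.** In the lower bounds, *efficient* means computable by randomized circuits of size polynomial in $N$. These circuits may depend on the family $\{W_\beta\}$ and on the prior. We assume one-way functions secure against polynomial-size circuits. By [21, 22], they yield pseudorandom functions: for keys of $N^{\Omega(1)}$ bits and inputs of polynomial length, there are polynomial-time functions $h_\beta$ with values $\pm1$ that no efficient oracle algorithm distinguishes from a uniformly random function with non-negligible advantage.

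## 3. CONDITIONS FOR RECOVERY

### 3.1. Sufficiency

**Theorem 3.1.** *Fix $a\ge1$. Let $r\le K\le N$, $N^{-a}\le\phi\le1$ and $1/N\le\delta\le1/2$. There is an admissible $r$-round scheme with*
$$T=O\!\left(\frac{r\log N}{\phi}\,\log^4\frac{K}{\delta\phi}\right)$$
*that returns $S$ with probability at least $1-\delta$, for every $\pi$ and every $W_\beta$ with $\Phi_r\ge\phi$. The scheme does not depend on $W_\beta$. It uses $O(NT)$ operations and draws from the covariate law.*

The scheme freezes a random set of covariates, varies the others, and tests each covariate separately against the outcome. Freezing the roles in $B$ exposes the information $I(j|B)$ about role $j$. Averaging over the fraction frozen produces the integral (4). Later rounds always freeze the covariates already found, which leads to the chains in (5).

### 3.2. Necessity

**Theorem 3.2.** *Assume that one-way functions exist. Fix an integer $a\geq 1$ and $\tau,\epsilon\in(0,1)$. Consider any sequence of models with $K\le N/2$, transition probabilities at least $\tau$, and $\Phi_1\ge N^{-a}$.*

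*There is a second sequence of models with i.i.d. uniform covariates on an alphabet of polynomial size, binary outcomes, a latent parameter of $\kappa=\lceil N^\epsilon\rceil$ uniform bits, and efficiently computable $W_\beta$, such that the following hold for large $N$.*

1. *For every $\beta,j,B$, its profile $I'$ satisfies*
$$c\,I(j|B)-CN^{-a-1}\le I'(j|B)\le C\,I(j|B)+CN^{-a-1}.$$
*In particular, $I^*$ and all $\Phi_r$ are preserved up to constant factors.*
2. *Maximum likelihood (ML) recovers $S$ with probability $1-o(1)$ from $O((\log N+\kappa)/I^*)$ i.i.d. samples.*
3. *Under any non-adaptive design, admissible or not, an efficient decoder that succeeds with probability at least $1/2$ requires*
$$T\log T\ge c\,\frac{\log N}{\Phi_1}.$$
4. *If $r\le K\le N^{1/3}$, an efficient admissible $r$-round scheme that succeeds with probability at least $1/2$ requires*
$$T\ge\frac{c}{r^6\log^5N}\cdot\frac1{\Phi_r}.$$

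Thus no general guarantee for efficient recovery in terms of the profile, known up to constant factors, can improve on Theorem 3.1 by more than powers of $r$ and $\log N$. A particular model with further known structure can still be easier.

The idea is as follows. To an efficient decoder, an interaction among a set $U$ of roles can look like a random function. It then reveals the position of $j\in U$ only through rows that agree on $U\setminus j$ and differ at $j$. No design can arrange this for more than a fraction $\log T/|U|$ of its rows on average. Dividing each interaction equally among its members gives the Shapley value.

### 3.3. Comparison with the mutual information bound

**Theorem 3.3.** *Every model satisfies $I^*/K\le\Phi_1\le I^*$, and $\Phi_1=I^*$ if $W_\beta$ is symmetric in its arguments. For integers $m\ge1$ and $r>m^2$,*
$$\Phi_r\ge\frac{I^*}{(m+1)K^{2/m}}.$$

**Theorem 3.4.** *Assume that one-way functions exist, and let $K=\lfloor N^\alpha\rfloor$ with $\alpha\in(0,1)$ fixed. In each case below there are efficiently computable models with uniform binary covariates and binary outcomes, in which $T^*=\Theta(K\log N)$ and ML succeeds from $O(T^*)$ i.i.d. samples, and which have the stated property.*

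1. *For any fixed $\epsilon\in(0,1)$, efficient decoders need $K^{2-\epsilon}$ samples under every non-adaptive design.*
2. *For $\alpha\le1/3$ and any $r\le\log^2K$, efficient admissible $r$-round schemes need $K^{1+1/(4\lceil\sqrt r\rceil)}/(\log N)^{C}$ samples.*

For $\alpha\le1/3$ and polynomially bounded $T^*$, Theorems 3.1, 3.3 and 3.4 show that the worst-case ratio between the efficient admissible $r$-round sample complexity and $T^*$ is $K^{\Theta(1/\sqrt r)}$, up to powers of $\log N$. This ratio is polylogarithmic exactly when $r=\Omega((\log K/\log\log K)^2)$.

## 4. APPLICATIONS TO CS MODELS

Let $X_n=\sqrt\rho\,\Theta+\sqrt{1-\rho}\,Z_n$, where $\Theta$ and the $Z_n$ are independent standard Gaussians and $0\le\rho<1$. Up to scale, these are the sensing rows of [1]. Let $\beta$ be any real $K$-sparse vector with smallest nonzero magnitude $\beta_{\min}$.

### 4.1. Compressive sensing with an unknown quantizer

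Suppose that $Y\sim P(\cdot\,|\langle X,\beta\rangle)$ for an arbitrary noisy quantizer with a fixed number of levels. Put
$$v=\sum_y\mathbb E\operatorname{Var}\big(P(y|\langle X,\beta\rangle)\,\big|\,\Theta\big).$$

**Lemma 4.1.** $\Phi_1\ge v\beta_{\min}^2/(4\|\beta\|^2)$.

Together with Theorem 3.1, this gives the following.

**Theorem 4.1.** *Suppose $v\beta_{\min}^2/\|\beta\|^2\ge\gamma$ for a known $\gamma\ge N^{-a}$, and let $1/N\le\delta\le1/2$. Then $O(\gamma^{-1}\log N\log^4(K/\delta\gamma))$ non-adaptive, mutually dependent rows with the above Gaussian law suffice to recover $S$ in polynomial time with probability $1-\delta$. Neither $\beta$ nor the quantizer need be known.*

The quantizer may be an even function, in which case every covariate is uncorrelated with $Y$.

### 4.2. 1-bit compressive sensing

Take $Y=\operatorname{sign}\langle X,\beta\rangle$ with $\beta\in\{0,1\}^N$, and let $\rho_K=1+(K-1)\rho$. Two copies of $\langle X,\beta\rangle$ that share only $\Theta$ have correlation $1-(1-\rho)/\rho_K$. The Gaussian orthant formula gives
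$$v=\frac1\pi\arccos\Big(1-\frac{1-\rho}{\rho_K}\Big)\ge\frac1\pi\sqrt{\frac{2(1-\rho)}{\rho_K}}.$$
For $\rho\le1/2$, therefore, $K\sqrt{\rho_K}\log N$ measurements suffice up to the logarithmic factor of Theorem 4.1. A correlation $\rho=O(1/K)$ costs only a constant. The condition in [1] is $\rho=O(K^{-3/2})$, although that result uses independent rows and has no extra logarithms.

## 5. CONCLUSIONS

In the general sparse model, Shapley values give the number of designed samples that suffices for efficient recovery. If one-way functions exist, this number is optimal up to logarithmic factors in the worst case over models with a given noisy profile. Two questions remain: the exact logarithmic factors, and the power of adaptive schemes that may change the covariate law.

## APPENDIX A. PROOF OF THEOREM 3.1

Let $q$ be the size of the outcome alphabet. At the start of a round, let $\hat S\subseteq S$ be the positions found so far and let $A$ be the remaining roles.

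**Batches.** Each batch is generated independently as follows.

1. Draw $\Theta$, and then independent vectors $X^+,X^-\sim Q_\Theta^N$.
2. Draw $p$ uniformly from $\{2^{-1},\dots,2^{-k}\}$, where $k=\lceil\log_2K\rceil$.
3. Declare each $n\notin\hat S$ *free* with probability $p$. For all other $n$, reset $X_n^-=X_n^+$.
4. For each row, draw fresh uniform signs $\xi_1,\dots,\xi_N$ and set $X_n=X_n^{\xi_n}$.

Every row has the prescribed law, whatever happened earlier. Given steps 1–3, put $P_n^\pm(y)=P(\xi_n=\pm,Y=y)$ and
$$s_n=\sum_y\Big(\sqrt{P_n^+(y)}-\sqrt{P_n^-(y)}\Big)^2.$$
This is the squared Hellinger distance $H^2\in[0,1]$ between the laws of $Y$ given $\xi_n=+$ and given $\xi_n=-$. It vanishes for $n\notin S$.

**Mean strength.** Suppose $\phi_j(A)\ge\phi$, and write $J=J_{j,A}$. The function $J$ is nonincreasing, and $J(2^{-k})\ge(1-1/K)^{K-1}J(0)\ge J(0)/e$. Splitting (4) into dyadic intervals gives $\phi\le4\sum_{i=1}^k2^{-i}J(2^{-i})$. Thus
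$$\mathbb E[pJ(p)]\ge\phi/(4k).\tag{6}$$

Condition on $j$ being free and on the set $B$ of roles that are not free. Put $P_1=P(\cdot|X_j,X_B,\Theta)$ and $P_0=P(\cdot|X_B,\Theta)$. Average over $X_j^-$ and over both values of the other free roles. By joint convexity of $H^2$, the conditional mean of $s_{\pi(j)}$ is at least $\mathbb EH^2(P_1,P_0)$.

For $0<\zeta<1/e$ we claim that
$$I(j|B)\le C\log(1/\zeta)\,\mathbb EH^2(P_1,P_0)+q\sqrt\zeta.\tag{7}$$
Write $D(P_1\|P_0)=\sum_yP_0(y)\,\eta(P_1(y)/P_0(y))$, where
$$\eta(u)=u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2.$$
Terms with $P_0(y)\ge\zeta$ have $u\le1/\zeta$ and give the first part of (7). Any other term has mean over $X_j$ at most $P_0(y)\log(1/P_0(y))\le\sqrt\zeta$.

Take $\zeta=(\phi/(100qK))^2$. Role $j$ is free with probability $p$, so (6) and (7) give
$$\mathbb Es_{\pi(j)}\ge\bar s:=c\,\phi/\log^2(K/\phi).$$

**Schedule.** Let $s$ range over $1,\frac12,\frac14,\dots,s_0$, where $s_0\in(\bar s/4,\bar s/2]$. Put $M_0=2\log(2Kr/\delta)/\bar s$. For each $s$, use $\lceil M_0s\rceil$ batches of length $\lceil Cq\log N/s\rceil$. Over $r$ rounds this gives the stated $T$.

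At the end of the round, add $n$ to $\hat S$ if, in some batch of level $s$ and for some $y$, the empirical frequencies satisfy
$$\Big|\sqrt{\hat P_n^+(y)}-\sqrt{\hat P_n^-(y)}\Big|\ge\tfrac12\sqrt{s/q}.$$

An empirical frequency from $t$ trials satisfies $P(|\sqrt{\hat P}-\sqrt P|\ge u)\le2e^{-tu^2}$. This follows from Chernoff's bound, because the binary divergence is at least $(\sqrt{\hat P}-\sqrt P)^2$. For large $C$, with probability $1-\delta/2$ all the square roots are therefore accurate to less than $\frac14\sqrt{s/q}$. On this event no position outside $S$ is added, and every $n$ with $s_n\ge s$ in some batch of level $s$ is added.

For $u\in[0,1]$ we have $\sum_ss\,\mathbb 1\{u\ge s\}\ge u-s_0$. The probability that $\pi(j)$ has no such batch is thus at most
$$\exp\Big(-M_0\sum_ss\,P(s_{\pi(j)}\ge s)\Big)\le e^{-M_0\bar s/2}=\frac{\delta}{2Kr}.$$

Let $A_t$ be the roles remaining after round $t$. With probability $1-\delta$, we have $\phi_j(A_{t-1})<\phi$ for all $t$ and all $j\in A_t$. If $A_r$ were nonempty, (5) would give $\Phi_r<\phi$. ∎

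## APPENDIX B. PROOF OF THEOREM 3.2

### B.1. Weighted families and their models

A *weighted family* consists of nonempty sets $U_1,\dots,U_M\subseteq[K]$ and weights $w_e\ge0$ with $\sum_ew_e\le1$. Put
$$w(j|B)=\sum_{e:\,j\in U_e\subseteq B\cup j}w_e,\qquad w(A)=\sum_{e:\,U_e\cap A\ne\emptyset}w_e,\qquad \psi_j(A)=\sum_{e:\,j\in U_e}\frac{w_e}{|U_e\cap A|}.$$
Both $F(A)/|A|$ and $\phi_j(A)$ are averages of profile entries. Replacing $I(j|B)$ by $w(j|B)$ turns them into $w(A)/|A|$ and $\psi_j(A)$, since $\int_0^1(1-p)^{k-1}dp=1/k$. Define $\Psi_r$ by (5) with $\psi$ in place of $\phi$.

Every model has an associated family. Apply the Efron–Stein decomposition [23, Ch. 8] to the vector $W_\beta(\cdot|x)$ for each $\Theta$, and average the squared norms of the components. This gives weights $v_U\ge0$ for $U\neq\emptyset$, of total $v\le1$, such that
$$v(j|B)=\mathbb E\|P(\cdot|X_{B\cup j},\Theta)-P(\cdot|X_B,\Theta)\|_2^2.$$
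Pinsker's inequality and $D\le\chi^2$ give
$$\tfrac12v(j|B)\le I(j|B)\le v(j|B)/\tau.\tag{8}$$
Only the upper bound needs transition probabilities at least $\tau$.

We now build a model from a family. Let the covariates be uniform on an alphabet $\mathcal X$ whose size is a power of two, at most polynomial in $N$. Assume, for a fixed integer $b\ge1$, that
$$M\le N^b,\qquad \min_jw(\{j\})\ge N^{-b},\qquad \min_e|\mathcal X|^{|U_e|}\ge N^{3b+5}.\tag{9}$$
Let $\beta$ be a uniform key of $\kappa$ bits, with $N^{\Omega(1)}\le\kappa\le N$. For a fixed public function $R$ with values $\pm1$, set
$$g_e(u)=h_\beta(e,u)R(e,u),\qquad G(x)=\sum_e\sqrt{w_e}\,g_e(x_{U_e}),\qquad f=\tfrac12\sin G.$$
The outcome $Y\in\{\pm1\}$ has conditional mean $f$.

**Lemma B.1.** *There is an efficiently computable $R$ such that, for every key:*

1. *If $|\mathcal X|\ge N^{3b+5}$, then $c\,w(j|B)-CN^{-b-1}\le I(j|B)\le C\,w(j|B)+CN^{-b-1}$.*
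2. *ML over $(\pi,\beta)$ finds $\pi$ with probability $1-o(1)$ from $C\max_{A\neq\emptyset}(|A|\log N+\kappa)/w(A)$ i.i.d. samples.*

*Proof.* Put $t=N^2$, and draw $R$ from a $4tM$-wise independent family. Random polynomials over a binary field give such a family with polynomial-size circuits.

*Concentration.* Consider $Z=\mathbb E_\omega z(\omega,R)$ with $|z|\le1$. Suppose that for each $e$, the function $z(\omega,\cdot)$ reads $R(e,\cdot)$ at two arguments determined by $\omega$, each uniform on $\mathcal X^{U_e}$.

Expand the $2t$-th central moment of $Z$ using independent $\omega_1,\dots,\omega_{2t}$. A term vanishes if some $\omega_i$ shares no argument with the others. Otherwise at least $t$ of them share an argument with an earlier one, or at least $t$ share one with a later one. Each such event has conditional probability at most $8tMN^{-3b-5}$. The moment is therefore at most $2(128tMN^{-3b-5})^t$, and Markov's inequality gives
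$$P(|Z-\mathbb EZ|>N^{-b-1})\le2(128/N)^{t}.$$
Below we use $e^{O(N\log N)}$ such quantities, so one choice of $R$ makes all of them accurate.

*Fourier coefficients.* Regard $f$ as a function of $M$ independent signs. The influence of sign $e$ is at most $w_e/4$, and its linear coefficient is
$$\hat f(e)=\tfrac12\sin\sqrt{w_e}\prod_{e'\ne e}\cos\sqrt{w_{e'}}\ge\sqrt{w_e}/5.$$

*Part 1.* Let $Z_B=\mathbb Ef(X)f(X')$, where $X'$ equals $X$ on $B$ and is independent elsewhere. By (8), $I(j|B)$ is within constant factors of $Z_{B\cup j}-Z_B$.

Except with probability $K/|\mathcal X|$, the two evaluations share exactly the signs with $U_e\subseteq B$. Up to this error, $\mathbb E_RZ_B$ is the Fourier weight of $f$ on subsets of $\{e:U_e\subseteq B\}$. The weight gained by adding $j$ is at least the sum of the squared linear coefficients of the new signs, and at most the sum of their influences. It lies between $w(j|B)/25$ and $w(j|B)/4$.

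*Part 2.* Let $f,f'$ correspond to $(\pi,\beta)$ and $(\pi',\beta')$, and let $A=\{j:\pi(j)\ne\pi'(j)\}\neq\emptyset$. If $U_e$ meets $A$, the two arguments of $R(e,\cdot)$ differ with probability at least $1/2$. In that case the sign used by $f$ is independent of $f'$. Bessel's inequality gives $\mathbb E_R\mathbb E_X(f-f')^2\ge w(A)/50$. For our $R$, this yields $\mathbb E_X(f-f')^2\ge w(A)/100$.

The Bhattacharyya bound now shows that the ML error is at most $\sum_{A\neq\emptyset}2^\kappa N^{|A|}e^{-cTw(A)}$. This is $o(1)$ for the stated $T$. ∎

The *ideal model* is obtained by making all $g_e$ independent uniformly random functions. Given oracle access to $h_\beta$, one can draw $\pi$, run an efficient scheme and check whether $\hat S=S$. Its success probabilities in the actual and ideal models therefore differ by $o(1)$. For a non-adaptive design, the best matrix can be built into the circuit. It remains to prove lower bounds in the ideal model, and these need no computational assumption.

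### B.2. One round in the ideal model

Fix at most $T$ rows, with $T\geq 2$. Let $\hat H(n|V)$ be the conditional entropy of the entry at position $n$ given the entries at the positions in $V$, in a uniformly chosen row. The joint entropy of any set of entries is at most $\log T$. Define the *load* of role $i$ by
$$\ell_i(\pi)=T\sum_{e:\,i\in U_e}w_e\,\hat H\big(\pi(i)\,\big|\,\pi(U_e\setminus i)\big).$$
Write $\pi_{-i}$ for the positions of the other roles, and $P_\pi$ for the law of the outcomes averaged over the random functions.

**Lemma B.2.**

1. *There is a law $P^0$, depending on $\pi$ only through $\pi_{-i}$, with $D(P_\pi\|P^0)\le\ell_i(\pi)$.*
2. *Let $r,\Lambda\ge1$. If $\pi,\pi'$ differ only at $i$ and both loads are at most $(100r\Lambda)^{-2}$, then*
$$P_\pi\big(|\log(P_\pi/P_{\pi'})|>1/(2r)\big)\le50rTe^{-\Lambda}.$$

*Proof.* For each $e$ with $i\in U_e$, group the rows into classes by their entries on $\pi(U_e\setminus i)$. Split each class into subclasses by the entry at $\pi(i)$. The subclasses receive independent signs.

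Choose a largest subclass in each class, and call all other rows *minor* for $e$. A distribution with largest probability $p$ has entropy at least $-\log p\ge1-p$. The number of minor rows is therefore at most $T\hat H(\pi(i)|\pi(U_e\setminus i))$.

Let $G=(G_t)$ be the vector of values of $G$ on the rows. Define $G^0$ by giving all rows in each class the sign of its chosen subclass. The law of $G^0$ depends only on $\pi_{-i}$. Let $P^0$ be the resulting outcome law.

The difference $G_t-G_t^0$ is a sum of independent centered terms, one for each $e$ for which row $t$ is minor. Each term has variance $2w_e$ and magnitude at most $2\sqrt{w_e}$. Hence $\mathbb E\|G-G^0\|^2\le2\ell_i$. The divergence between outcomes with means $\frac12\sin u$ and $\frac12\sin u'$ is at most $(u-u')^2/3$. Convexity of divergence proves part 1.

Applied to each row, Hoeffding's inequality gives $\|G-G^0\|^2\le8\Lambda\ell_i$ except with probability $2Te^{-\Lambda}$. Couple the vectors $G,G'$ for $\pi,\pi'$ through $G^0$. Then $d^2:=\|G-G'\|^2\le32\Lambda(100r\Lambda)^{-2}$ except with probability $4Te^{-\Lambda}$.

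Given $G$ and $G'$, the log-likelihood ratio is a sum of independent terms bounded by $|G_t-G'_t|$, and its mean is at most $d^2$. Except with probability $e^{-\Lambda}$, it is at most $d^2+d\sqrt{2\Lambda}\le1/(4r)$. So for every event $\mathcal E$,
$$P_\pi(\mathcal E)\le e^{1/(4r)}P_{\pi'}(\mathcal E)+5Te^{-\Lambda},$$
and likewise with $\pi,\pi'$ exchanged.

We finish with a standard step from differential privacy [24]. Apply this inequality to $\{P_\pi>e^{1/(2r)}P_{\pi'}\}$, and the exchanged inequality to $\{P_{\pi'}>e^{1/(2r)}P_\pi\}$. Each event has $P_\pi$-probability at most $5Te^{-\Lambda}/(1-e^{-1/(4r)})\le25rTe^{-\Lambda}$. ∎

**Lemma B.3.** *In the ideal model, any non-adaptive scheme succeeds with probability at most $(\Psi_1T\log T+\log2)/\log(N-K+1)$.*

*Proof.* Fix the matrix. For each $e$, the chain rule gives
$$\sum_{i\in U_e}\hat H(\pi(i)|\pi(U_e\setminus i))\le\log T.$$
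The summands have equal means because $\pi$ is uniform. Thus $\mathbb E\ell_j\le\psi_j([K])\,T\log T$. By Lemma B.2, this also bounds the mutual information between $\pi(j)$ and the outcomes given $\pi_{-j}$. The set $S$ and $\pi_{-j}$ determine $\pi(j)$. Apply Fano's inequality to a role with $\psi_j([K])=\Psi_1$. ∎

### B.3. Several rounds in the ideal model

After the first round, the positions are no longer uniform. We show that the weak roles remain close to uniform on a common set containing most positions.

**Lemma B.4.** *Assume (9), $r\le K\le N^{1/3}$ and $T\le c/(\Psi_rr^6\log^5N)$. In the ideal model, any admissible $r$-round scheme succeeds with probability at most $0.03+o(1)$.*

*Proof.* **Step 1: reductions.** By (9), $\Psi_r\ge N^{-b-1}$, so $T\le N^{b+1}$. By admissibility, the probability that two different rounds use the same argument of some $g_e$ is at most $MT^2N^{-3b-5}=o(1)$. We may therefore redraw the random functions in every round.

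At a further cost of $K^2/N=o(1)$, we take the $\pi(i)$ independent and uniform on $[N]$. We then fix the scheme's coins, and assume $|\hat S|\le K$. The likelihood of the outcomes is now a product over rounds of laws of the kind in Lemma B.2.

Fix a chain $A_0\supseteq\dots\supseteq A_r$ attaining $\Psi_r$. Put $\mu=100r(1+\log_2K)$ and $\Lambda=\lceil C_0r\log N\rceil$, with $C_0$ chosen below.

**Step 2: light positions.** Set $L_0=[N]$. Given the rows of round $s$, let $\omega_1,\omega_2,\dots$ be independent and uniform on $L_{s-1}$, and put
$$u(n,k)=\mathbb E\hat H(n|\omega_1,\dots,\omega_{k-1}).$$
This is nonincreasing in $k$. By the chain rule, its average over $n\in L_{s-1}$ is at most $\log T/k$.

Let $L_s$ consist of those $n\in L_{s-1}$ with $u(n,k)\le\mu\log T/k$ for every power of two $k\le K$. By Markov's inequality and monotonicity,
$$|L_{s-1}\setminus L_s|\le\frac{|L_{s-1}|}{100r},\qquad u(n,k)\le\frac{2\mu\log T}k\quad(n\in L_s,\ k\le K).\tag{10}$$
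The set $L_s$ is determined by the outcomes before round $s$.

**Step 3: hidden roles.** Let $\pi^{i\to n}$ be $\pi$ with role $i$ moved to position $n$. Call $i$ *hidden at time $s$* if the likelihood of the first $s$ rounds under $\pi^{i\to n}$ varies by a factor at most $e^{s/r}$ over $n\in L_s$. This property depends only on $\pi_{-i}$ and the outcomes. Define
$$\delta_s=P\big(\text{some }i\in A_s\text{ has }\pi(i)\in L_s\text{ and is not hidden at time }s\big),$$
so that $\delta_0=0$.

Call a law on $L_s$ *flat* if all its probabilities lie between $1/(3|L_s|)$ and $3/|L_s|$. For a hidden role, the posterior law of $\pi(i)$ given $\pi_{-i}$ and $\pi(i)\in L_s$ is flat.

Fix $V\subseteq A_s$. Condition on the first $s$ rounds and on the set $V'=\{i\in V:\pi(i)\in L_s\}$. Reveal the positions of $V'$ one at a time. Each successive conditional law is a mixture of the posteriors just described. It is therefore flat apart from a component whose mass is the conditional probability that the current role is not hidden. These masses have expected sum at most $K\delta_s$. This proves:

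$(*)$ *Except with probability $K\delta_s$, the positions of $V'$ can be coupled to equal a sequence whose successive conditional laws are all flat on $L_s$.*

**Step 4: entropy bound.** Fix $s\ge1$ and $V\subseteq A_{s-1}$ with $|V|<K$. We claim that the rows of round $s$ satisfy
$$\hat H(n|\pi(V))\le\frac{66\mu\Lambda\log T}{|V|+1}\quad\text{for all }n\in L_s,\tag{11}$$
except with probability $rK\max_{t<s}\delta_t+(r+N)e^{-\Lambda}$. If $|V|<100r\Lambda$, this follows from $\hat H\le\log T$. Assume that $|V|\ge100r\Lambda$.

First apply $(*)$ at each time $t\le s-2$. By (10), the number of roles of $V$ located in $L_t\setminus L_{t+1}$ is dominated by $\mathrm{Bin}(|V|,3/(100r))$. It exceeds $|V|/(2r)$ with probability at most $e^{-|V|/(2r)}\le e^{-\Lambda}$. So at least half the roles of $V$ lie in $L_{s-1}$.

Next apply $(*)$ at time $s-1$. A flat law can be sampled by tossing a coin with heads probability $1/3$, taking a fresh uniform point on heads, and sampling the remainder of the law on tails. Except with probability $e^{-|V|/48}\le e^{-\Lambda}$, there are at least $|V|/12$ heads. Then $\pi(V)$ contains the first $\lceil|V|/12\rceil$ terms of an i.i.d. uniform sequence on $L_{s-1}$.

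Split these terms into $\Lambda$ blocks of size $k=\lfloor|V|/(12\Lambda)\rfloor$. For a given $n\in L_s$, each block independently satisfies $\hat H(n|\text{block})\le e\,u(n,k+1)$ with probability at least $1-1/e$. Some block does so except with probability $e^{-\Lambda}$. Conditioning reduces entropy and $k+1\ge(|V|+1)/(12\Lambda)$, so (10) gives (11).

**Step 5: induction.** For every $i\in A_s$ and every $e$ with $i\in U_e$, apply (11) to $V=(U_e\cap A_{s-1})\setminus i$. For all $n\in L_s$ we obtain
$$\ell_i(\pi^{i\to n})\le66\mu\Lambda\,T\log T\;\psi_i(A_{s-1})\le(100r\Lambda)^{-2}.$$
The last inequality uses $\psi_i(A_{s-1})\le\Psi_r$ and the hypothesis on $T$, with $c$ small in terms of $C_0$ and $b$.

Suppose $\pi(i)\in L_s$. By Lemma B.2, the likelihood of round $s$ under every $\pi^{i\to n}$ with $n\in L_s$ is within a factor $e^{1/(2r)}$ of its likelihood under $\pi$, except with probability $50rTNe^{-\Lambda}$. If $i$ was hidden at time $s-1$, it is then hidden at time $s$. A union bound gives
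$$\delta_s\le N^{C_1}\Big(e^{-\Lambda}+\max_{t<s}\delta_t\Big),$$
where $C_1$ depends only on $b$. With $C_0=C_1+3$, every $\delta_s$ is at most $N^{-2}$.

**Step 6: conclusion.** Take $j\in A_r$. By flatness and (10),
$$P(\pi(j)\notin L_r)\le\sum_{s<r}\Big(\frac3{100r}+\delta_s\Big)=0.03+o(1).$$
Since $|L_r|\ge0.99N$, we also have $P(\pi(j)\in\hat S\cap L_r)\le3K/|L_r|+\delta_r=o(1)$. ∎

### B.4. Completion of the proof

Take the weights $v_U$ of the given model. Draw $M=N^{2a+4}$ sets independently with probabilities $v_U/v$, and give each the weight $v/M$. By Hoeffding's inequality and a union bound over $K2^K$ pairs, some draw satisfies
$$|w(j|B)-v(j|B)|\le N^{-a-1}\quad\text{for all }j,B.$$
Both $I^*$ and $\Phi_r$ are at least $\Phi_1\ge N^{-a}$, the former by Theorem 3.3. So (8) shows that $\min_Aw(A)/|A|$ and $\Psi_r$ are within constant factors of $I^*$ and $\Phi_r$.

Condition (9) holds with $b=2a+4$ and $|\mathcal X|\ge N^{3b+5}$. Lemma B.1 gives parts 1 and 2. Lemmas B.3 and B.4, together with the reduction to the ideal model, give parts 3 and 4. ∎

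## APPENDIX C. PROOFS OF THEOREMS 3.3 AND 3.4

**Proof of Theorem 3.3.** Role $j$ comes first in a random order of $A$ with probability $1/|A|$. Hence
$$\phi_j(A)\ge F(\{j\})/K\geq I^*/K.\tag{12}$$
Submodularity gives $\sum_{j\in A}\phi_j([K])\le\sum_{j\in A}\phi_j(A)=F(A)$, so $\Phi_1\le I^*$. In a symmetric model, $\Phi_1=F([K])/K\ge I^*$.

Now take a chain attaining $\Phi_r$, and put $\lambda=K^{1/m}$. The $m$ successive size ratios along $A_1,A_{1+m},\dots,A_{1+m^2}$ have product at most $K$. So $|A_{s-m}|\le\lambda|A_s|$ for some $s\ge m+1$.

For $s-m\le i\le s$, let $D_i$ contain each element of $A_i$ with probability $p_i=\lambda^{i-s}$, all independently. Then $D_s=A_s$. By (12), every $j\in A_{s-m}$ has $F(\{j\})\le K\Phi_r$. Since $p_{s-m}=1/K$, we get $\mathbb EF(D_{s-m})\le\Phi_r|A_{s-m}|$.

For $j\in A_i$, monotonicity of $J$ gives $J_{j,A_{i-1}}(p)\le\Phi_r/p$. As $F$ is monotone and submodular,
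$$\mathbb EF(D_i)\le\mathbb EF(D_{i-1})+p_i\sum_{j\in A_i}J_{j,A_{i-1}}(p_{i-1})\le\mathbb EF(D_{i-1})+\lambda\Phi_r|A_i|.$$
Summing over $i$ gives $I^*|A_s|\le F(A_s)\le(m+1)\lambda^2\Phi_r|A_s|$. ∎

**Proof of Theorem 3.4.** We use the model of Appendix B.1 with $\mathcal X=\{0,1\}$. All sets below have size $N^{\Omega(1)}$, so (9) holds with $b=1$. Once ML is shown to need only $O(K\log N)$ samples, (3) gives $T^*=O(K\log N)$. The reverse bound follows from $F([K])\le\log2$.

*Part 1.* Let $\kappa=\lceil K^{\epsilon/2}\rceil$. Take $U_1=[K-\kappa]$ with weight $1/2$, and $U_2=[K]$ with weight $\kappa/(2K)$.

If $A$ meets $U_1$, then $w(A)\ge1/2$. Otherwise $|A|\le\kappa$ and $w(A)=\kappa/(2K)$. By Lemma B.1, ML needs $O(K\log N)$ samples. On the other hand $\Psi_1=\kappa/(2K^2)$, so Lemma B.3 forces $T\ge cK^2/\kappa\geq K^{2-\epsilon}$ for efficient decoders.

*Part 2.* Put $m=\lceil\sqrt r\rceil$, $\kappa=\lfloor\sqrt K\rfloor$ and
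$$\Gamma=\big\lfloor(\kappa/(m^2+1))^{1/(2m)}\big\rfloor\ge cK^{1/(4m)}.$$
We first build a family on $\kappa$ roles. Choose disjoint levels $B_0,\dots,B_{m^2}$ with $|B_s|=\Gamma^{2m-\lfloor s/m\rfloor}$.

Each role $j$ has one set $U_j$, of weight $1/\kappa$. For $j$ outside the levels, $U_j=\{j\}$. For $j\in B_s$, the set $U_j$ consists of $j$ and $\Gamma^k$ elements of $B_{s-k}$ for each $1\le k\le\min(m,s)$. Choose these elements cyclically, so that each element of $B_{s-k}$ is used exactly $\Gamma^k|B_s|/|B_{s-k}|$ times. This number is at most $\Gamma^k$, and it equals $\Gamma^{m-1}$ when $k=m$.

For $s\ge1$, let $A_s=\bigcup_{t\ge s}B_t$. Take $i\in B_t$ with $t\ge s$, so that $A_{s-1}$ contains both $B_{t-1}$ and $B_t$. The sets containing $i$ come from levels $t+k$ with $0\le k\le m$.

- For $k<m$, there are at most $\Gamma^k$ of them, each with $\Gamma^{k+1}$ elements in $B_{t-1}$.
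- For $k=m$, there are at most $\Gamma^{m-1}$ of them, each with $\Gamma^m$ elements in $B_t$.

Hence $\psi_i(A_{s-1})\le(m+1)/(\Gamma\kappa)$.

Now replace each role, in all the sets and in the chain, by a group of between $\kappa$ and $3\kappa$ roles, making $K$ roles in total. Then $\Psi_r\le(m+1)/(\Gamma\kappa^2)$, and Lemma B.4 gives the lower bound. A set $A$ meeting $k$ groups has $|A|\le3\kappa k$ and $w(A)\ge k/\kappa$. By Lemma B.1, ML needs $O(K\log N)$ samples. ∎

## APPENDIX D. PROOF OF LEMMA 4.1

Put $p_j=\beta_j^2/\|\beta\|^2$. For each $\Theta$ and $y$, expand $P(y|\langle X,\beta\rangle)$ in orthonormal Hermite polynomials of $\langle Z,\beta\rangle/\|\beta\|$. The nonconstant terms have total mean squared weight $v$.

In the product Hermite basis, the polynomial of degree $d$ has squared coefficients $\binom d{d_1,\dots,d_K}\prod_jp_j^{d_j}$. Its Efron–Stein weights are therefore the law of the set $U$ of values taken by $d$ independent draws from $(p_j)$. Since $|U|\le\min(d,K)$ and $\min_ip_i\le1/K$,
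$$\mathbb E\frac{\mathbb 1\{j\in U\}}{|U|}\ge\frac{1-(1-p_j)^d}{\min(d,K)}\ge(1-e^{-1})\frac{\min(1,dp_j)}{\min(d,K)}\ge\tfrac12\min_ip_i.$$
Sum over degrees and apply the lower bound in (8). ∎
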